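# THE PRICE OF THRESHOLDS IN ONE-WAY TRADING WITH HORIZON INFORMATION: AN ITERATED-LOGARITHM BARRIER AND OPTIMAL EXPIRING ORDERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study threshold algorithms for the One-way Trading Problem (OTP) when exchange rates lie in $[1,\theta]$ and the horizon lies in a known finite window $[N^-,N^+]$. We first characterize the exact competitive ratio of the best fixed threshold function. We then consider algorithms that draw one of $K$ deterministic strategies, each of which revises its threshold function between time slots at most $r$ times, and we prove a dichotomy. (i) If $Kr\le N^+-2$, then for fixed $K,r,N^+$ and $\theta\to\infty$ the best ratio is $(1+o(1))\ln\theta/\ln^{(m)}\theta$, where $m=\lceil N^+/(Kr+1)\rceil$ and $\ln^{(m)}$ is the $m$-fold logarithm. Unrestricted algorithms achieve a ratio of at most $N^+$. (ii) If $Kr\ge N^+-1$, the restriction costs nothing, for every $\theta$. Part (ii) rests on a construction: one random limit order, which becomes a market order at a random expiry time, is optimal among all online algorithms for every window.

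## 1 INTRODUCTION

In the One-way Trading Problem (OTP), a decision-maker converts one dollar into yen while exchange rates in $[L,U]$ arrive one at a time (El-Yaniv et al., 2001). Conversions are irrevocable, and dollars left when the sequence ends are worthless. Write $\theta=U/L$. Without horizon information, the optimal competitive ratio is $1+\ln\theta$. A fixed threshold function attains it (Zhou et al., 2008; Cao et al., 2020), and so does a single random posted price (Sun et al., 2024). Such rules are attractive because they are announced once and never updated.

Anonymous (2026) showed that a latest horizon $N^+\ge2$ lowers the optimal ratio to

$$\alpha^*_{\mathrm L}(N^+)=1+(N^+-1)\bigl(1-\theta^{-1/(N^+-1)}\bigr)\le N^+. \tag{1}$$

Their Latest Horizon Algorithm (LHA) attains this ratio, and their algorithm ErLHA also exploits an earliest horizon $N^-$. Neither uses a threshold function. Section 4.1 of that paper argues informally that thresholds are too conservative once a latest horizon is known, but it proves no bound for them.

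This raises the question of how far these results can be strengthened, from arbitrary algorithms to rules that are posted in advance and rarely changed. We measure this by the number $r$ of threshold revisions and the number $K$ of strategies among which the algorithm randomizes. After formulating the model in Section 2, we present the following results.

(i) **Fixed thresholds.** In Section 3, we characterize the best ratio of a fixed threshold function by a fixed-point equation (Theorem 1). For $N^+\ge2$, it matches LHA only when $N^+=2$ and $\theta\le2$ (Corollary 1).

(ii) **Few revisions.** Section 4 contains our main lower bound and a matching algorithm (Theorems 2–4). For fixed $K,r,N^+$ with $Kr\le N^+-2$, the best ratio as $\theta\to\infty$ is
$$(1+o(1))\,\frac{\ln\theta}{\ln^{(m)}\theta},\qquad m=\Bigl\lceil \frac{N^+}{Kr+1}\Bigr\rceil .$$
This holds even if the exact horizon is known and revisions are timed adaptively. Over all $N^+$, the largest factor that a fixed threshold function loses to LHA is $(1+o(1))\ln\theta/\log^*\theta$ (Corollary 2).

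(iii) **Enough revisions.** In Section 5, we propose the *Expiring Limit Algorithm (ELA)*. It draws a pair $(\tau,T)$ in advance and converts everything at the first rate of at least $\tau$, or in slot $T$ if that comes first. ELA is optimal among all online algorithms for every $\theta$ and every finite window (Theorems 5–6). It follows that $Kr\ge N^+-1$ suffices for exact optimality (Theorem 7).

Appendix A compares these results with earlier work and credits the ideas that we borrow.

## 2 PRELIMINARIES

**OTP with Horizon Information.** We normalize $L=1$ and $U=\theta>1$, and put $\ell=\ln\theta$. The decision-maker knows $\theta$ and a window $1\le N^-\le N^+<\infty$. An input is a sequence $I=(p_1,\dots,p_N)\in[1,\theta]^N$ with $N^-\le N\le N^+$. The case $N^-=1$ is a latest horizon, and $N^-=N^+$ is an exact horizon. After seeing $p_i$, the algorithm converts $x_i\ge0$ dollars. We write $y_i=\sum_{j\le i}x_j\le1$ and $q_i=\max_{j\le i}p_j$.

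**Competitive Ratio.** An algorithm is $\alpha$-competitive if $\alpha\,\mathbb E[\sum_i p_ix_i]\ge q_N$ for every input, where the input is fixed before any random choice. Replacing each $x_i$ by its expectation gives a deterministic algorithm with the same performance (El-Yaniv et al., 2001). We call this algorithm the *average*. Let $\alpha^*(N^-,N^+)$ be the best ratio of any online algorithm. It is at most $N^+$.

**Threshold Rules.** A *threshold rule* is a nondecreasing function $F:[1,\theta]\to[0,1]$. While $F$ is in force, the algorithm trades so that

$$y_i=\max\{y_{i-1},F(p_i)\}. \tag{2}$$

The classical algorithm with threshold function $\phi$ corresponds to $F(p)=\sup\{y:\phi(y)\le p\}$, with $\sup\emptyset=0$. The average of a random posted price is the rule given by its distribution function.

**Revisions.** An *$r$-revision strategy* is a deterministic algorithm that selects a rule before slot 1 and replaces it at most $r$ times on every input. A revision takes place between two slots, before the next rate is seen. Its timing and the new rule may depend on all past rates. For example, liquidating in a known last slot takes one revision, and LHA is an $(N^+-1)$-revision strategy.

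For $K\ge1$ and $r\ge0$, the class $\mathcal A(K,r)$ consists of the algorithms that draw one of at most $K$ such strategies, with arbitrary probabilities. Thus $b$ random bits give $K\le2^b$. We denote the infimum of the ratios in this class by $\alpha_{K,r}(N^-,N^+)$.

**Lemma 1.** *(Averaging) The average of a family of strategies follows threshold rules, and it needs a revision only when some member of the family revises. In particular, the average of an algorithm in $\mathcal A(K,r)$ is a $Kr$-revision strategy.*

The proof is in Appendix B.

**Iterated Logarithms.** Let $\log^*\theta=\min\{k:\ln^{(k)}\theta\le1\}$. For $x\ge1$, let $g(x)=1+\ln x$, and let $g_k$ be the $k$-fold iterate of $g$, with $g_0(x)=x$. The function $g$ is increasing and satisfies $1\le g(x)\le x$.

## 3 FIXED THRESHOLDS: THE EXACT COMPETITIVE RATIO

In this section, we take $r=0$. By Lemma 1, randomization does not help in this case. For $n\ge1$, consider the equation

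$$\Phi_n(p)=1+\sup_{1\le p_1\le\dots\le p_n=p}\ \sum_{i=1}^{n-1}\Phi_n(p_i)\,\frac{p_{i+1}-p_i}{p},\qquad p\in[1,\theta]. \tag{3}$$

**Theorem 1.** *(Optimal Fixed Threshold) Eq. (3) has a unique bounded solution. For every window and every $K$, we have $\alpha_{K,0}(N^-,N^+)=\Phi_{N^+}(\theta)$. The rule $F=\Phi_{N^+}/\Phi_{N^+}(\theta)$ attains this ratio.*

The value does not depend on $N^-$. A fixed rule therefore gains nothing from an earliest horizon, even when a latest horizon is also known.

**Corollary 1.** *(Comparison with LHA) For $N^+\ge2$, we have $\Phi_{N^+}(\theta)=\alpha^*_{\mathrm L}(N^+)$ if and only if $N^+=2$ and $\theta\le2$. For $2\le\theta\le8$, we have $\Phi_2(\theta)=3-2\sqrt{2/\theta}+1/\theta$.*

Both results are proved in Appendix C. The next section determines how large the loss becomes.

## 4 FEW REVISIONS: AN ITERATED-LOGARITHM BARRIER

In this section, we give an algorithm (Section 4.1), prove a lower bound (Section 4.2), and show that the two match asymptotically (Section 4.3). Throughout, $m=\lceil N^+/(Kr+1)\rceil$. Note that $m\ge2$ exactly when $Kr\le N^+-2$.

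### 4.1 The Block Threshold Algorithm (BTA)

BTA (Alg. 1) spreads most of its budget uniformly over log-rates. Each revision places an additional amount just above the running maximum.

> **Algorithm 1** Block Threshold Algorithm (BTA)
>
> 1. **Input:** $\theta$, $N^+$, $K$, $r$, and a parameter $s\ge1$.
> 2. **Initialize:** $Z\leftarrow\ell+(Kr+1)s$ and $F(p)\leftarrow(s+\ln p)/Z$.
> 3. Cut slots $1,\dots,N^+$ into at most $Kr+1$ consecutive blocks of at most $m$ slots.
> 4. Divide the blocks after the first into $K$ groups, possibly empty, of at most $r$ blocks. Draw one group uniformly.
> 5. **for** each slot $i$ **do**
> 6. $\quad$ If slot $i$ starts a block of the drawn group, set $F(p)\leftarrow y_{i-1}+\mathbf 1\{p>q_{i-1}\}\,[Ks+\ln(p/q_{i-1})]/Z$.
> 7. $\quad$ Observe $p_i$ and trade by Eq. (2).
> 8. **end for**

**Theorem 2.** *(BTA Competitive Ratio) For every $s\ge1$, BTA belongs to $\mathcal A(K,r)$ and has competitive ratio at most $[\ell+(Kr+1)s]/g_{m-1}(s)$.*

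The proof, given in Appendix D, shows where the iterated logarithm comes from. Suppose the expected yen equals $z/Z$ times the running maximum. A rise of the maximum by the factor $e^d$ changes $z$ to at least $ze^{-d}+d$, and the minimum of this expression over $d$ is $1+\ln z$. Each slot without a revision can thus cost one more logarithm.

### 4.2 The Lower Bound

Our main result shows that no other choice of rules or revision times avoids this loss.

**Theorem 3.** *(Revision Lower Bound) Let $k$ be an integer with $2\le k\le m$. If an algorithm in $\mathcal A(K,r)$ is $\alpha$-competitive on the inputs of length exactly $N^+$, then for every $V>\alpha$,*

$$\alpha\ \ge\ \Bigl(1-\frac{\alpha}{V}\Bigr)\,\frac{\ell-(Kr+1)\bigl(1+(k-1)\ln V\bigr)}{g_{k-1}(V)}. \tag{4}$$

The proof is in Appendix E. It slides a pattern of $k$ rates with rapidly shrinking gaps along the logarithmic axis. Wherever the algorithm would let the whole pattern pass without revising, its rule must commit budget at a certain minimum density. The adversary then moves to nearly the lowest rate at which an early revision can be provoked. This move spends the budget committed below that rate, and the argument repeats.

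### 4.3 The Tight Ratio and the Price of Thresholds

**Theorem 4.** *(Tight Asymptotics) Fix $K$ and $r$. As $\theta\to\infty$, uniformly over all windows with $N^+\ge Kr+2$,*

$$\alpha_{K,r}(N^-,N^+)=(1+o(1))\,\frac{\ln\theta}{g_{m-1}(\ln\theta)}.$$

*If $N^+$ is also fixed, this equals $(1+o(1))\ln\theta/\ln^{(m)}\theta$.*

For example, fix $N^+\ge2$ and allow a deterministic algorithm $N^+-2$ revisions, one fewer than the number of gaps between slots. Its best ratio is $(1+o(1))\ln\theta/\ln\ln\theta$, while that of LHA stays below $N^+$.

**Corollary 2.** *(Largest Loss of a Fixed Threshold) As $\theta\to\infty$,*

$$\sup_{n\ge2}\ \frac{\Phi_n(\theta)}{\alpha^*_{\mathrm L}(n)}=(1+o(1))\,\frac{\ln\theta}{\log^*\theta}.$$

The bound also applies to online selection, where $C$ identical units are offered to unit-demand buyers with values in $[1,\theta]$ and the objective is welfare. Sun et al. (2024) proved that a random static price is optimal when the number of buyers is unknown. This fails by an unbounded factor when the number is known.

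**Corollary 3.** *(Static Pricing) Suppose the number of buyers is known to be $N\ge2C$. Every random static price has competitive ratio at least $\Phi_{\lfloor N/C\rfloor}(\theta)$, which tends to infinity with $\theta$. A price that changes once, at a random time, achieves a ratio of at most $\lceil N/C\rceil$.*

Appendix F proves Theorem 4 and both corollaries.

## 5 ENOUGH REVISIONS: OPTIMALITY THROUGH ONE EXPIRING ORDER

In this section, we show that the barrier disappears when $Kr\ge N^+-1$. We define ELA in Section 5.1, establish its optimality in Section 5.2, and give numerical values in Section 5.3.

### 5.1 The Expiring Limit Algorithm (ELA)

Let $M=N^+-N^-$. As in Anonymous (2026), put $f_0=0$ and $f_k(q)=k[1-(q/\theta)^{1/k}]$ for $k\ge1$. Define

$$h(q)=q+f_M(q),\qquad c(q,p)=\frac{h(p)-h(q)}{p-1}\quad(1\le q\le p,\ p>1).$$

For $t=N^+,N^+-1,\dots,0$ and $q\in(1,\theta]$, define

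$$B_t(q)=\begin{cases}f_{N^+-t}(q),& t\ge N^-,\\[2pt] \max_{p\in[q,\theta]}\{c(q,p)+B_{t+1}(p)\},& t<N^-.\end{cases} \tag{5}$$

Extend $B_t$ to $q=1$ by taking the limit. Up to scaling, $B_t(q)$ is the budget to be kept after slot $t$ when the running maximum is $q$. Let $\Delta_t=B_{t-1}-B_t$ for $1\le t\le N^+$.

**Lemma 2.** *(Monotone Release) All functions $B_t$ and $\Delta_t$ are continuous and nonincreasing on $[1,\theta]$, and they vanish at $\theta$.*

The proof is in Appendix G. The monotonicity of $\Delta_t$ is the key property, because it lets us read $B_t(q)$ as the joint tail of a random limit and a random expiry time. Set

$$q^*=\inf\{q\in(1,\theta]:B_0(q)\le h(q)\},\qquad A=h(q^*). \tag{6}$$

The set contains $\theta$, and continuity gives $\sum_t\Delta_t(q^*)=B_0(q^*)\le A$. Hence Alg. 2 specifies a probability distribution.

> **Algorithm 2** Expiring Limit Algorithm (ELA)
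>
> 1. **Input:** $\theta$, $N^-$, $N^+$.
> 2. **Initialize:** Draw $(\tau,T)$ from the following mixture.
> 3. $\quad$ With probability $\Delta_t(q^*)/A$, for $t=1,\dots,N^+$, set $T=t$ and draw $\tau$ with tail $\Pr[\tau>q]=\Delta_t(q)/\Delta_t(q^*)$ on $[q^*,\theta]$.
> 4. $\quad$ With the remaining probability, set $T=1$ and $\tau=1$.
> 5. Convert the whole dollar in the first slot $i$ with $p_i\ge\tau$ or $i=T$, if the input has such a slot.

ELA posts the price $\tau$ and lowers it to 1 in slot $T$. It never needs the value of a rejected rate, and it applies equally to an indivisible item.

### 5.2 The Competitive Ratio and Optimality of ELA

**Theorem 5.** *(ELA Competitive Ratio) For every $\theta>1$ and every window, ELA is $A$-competitive.*

Optimal ratios are known for $N^-=1$ (Anonymous, 2026) and for $N^-=N^+$ (El-Yaniv et al., 2001). For the other windows, ErLHA was shown to be optimal only within its own design. To certify ELA for all windows, we therefore need a converse.

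**Theorem 6.** *(ELA Optimality) No online algorithm, deterministic or randomized, has a competitive ratio below $A$. Hence ELA attains $\alpha^*(N^-,N^+)$.*

Grouping the possible expiry times now completes the dichotomy.

**Theorem 7.** *(Enough Revisions) If $Kr\ge N^+-1$, then $\alpha_{K,r}(N^-,N^+)=\alpha^*(N^-,N^+)$ for every $\theta>1$.*

The three proofs are in Appendices H–J.

For a latest horizon, the distribution is explicit. When $N^-=1$, the bound $c\le1$ (Appendix G) gives $B_0\le1+f_M\le h$. Thus $q^*=1$, $A=\alpha^*_{\mathrm L}(N^+)$, and

$$\Pr[\tau>q,\ T>t]=f_{N^+-t}(q)/\alpha^*_{\mathrm L}(N^+)\qquad(1\le t\le N^+).$$

### 5.3 Numerical Results

Table 1 evaluates Eq. (1) and Corollary 1 for $N^-=1$ and $N^+=2$. As $\theta$ grows, the last column stays below 2, while the column for the best fixed rule grows like $\ln\theta/\ln\ln\theta$.

Table 1: Competitive ratios for a latest horizon of two slots.

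| $\theta$ | No horizon information | Best fixed rule | ELA and LHA |
|---|---|---|---|
| 2 | 1.693 | 1.500 | 1.500 |
| 5 | 2.609 | 1.935 | 1.800 |
| 8 | 3.079 | 2.125 | 1.875 |

## 6 CONCLUSION AND FUTURE WORK

For a fixed window, the product $Kr$ determines, to leading order in $\theta$, how well threshold algorithms can use horizon information. Below $N^+-1$, they improve on $\ln\theta$ only by an iterated logarithm. From $N^+-1$ on, they are exactly optimal.

Two questions remain. Theorems 2 and 3 hold for all parameters, but we have matched them only for fixed $K$ and $r$, and the sharp trade-off for $Kr$ comparable to $\ln\theta$ is left open. We also have not determined how many price changes are needed when the possible horizons do not form an interval.

## A RELATED WORKS

**One-way trading with horizon information.** The closest work is Anonymous (2026). We take from it the window model, Eq. (1), and the functions $f_M$ and $h$, which appear in the ratio of ErLHA. El-Yaniv et al. (2001) solved the exact-horizon case. The invariant in Appendix H, which guards against a drop to the lowest rate, is their threat-based idea. Wang et al. (2025) recovered the exact-horizon ratio with a pseudo-cost function that is recomputed in every slot. Theorem 4 shows that no deterministic algorithm with at most $N-2$ revisions can attain that ratio for large $\theta$.

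**Static pricing and bounded adaptivity.** Sun et al. (2024) derive their optimal static price from an integral inequality. Eq. (3) is a finite-horizon analogue in which the integral is replaced by its best lower sum with $n-1$ rectangles. Nekouyan et al. (2025) cap the number of price changes. For expected welfare and an unknown horizon, they obtain the optimal ratio $1+\ln\theta$ under every cap that they consider. Our results show that a cap can matter by an unbounded factor once the horizon is known.

**Optimal stopping.** The expression in Eq. (1) also occurs in the prophet inequality of Hill & Kertz (1983) for arbitrarily dependent bounded variables, where all stopping rules are allowed. Correa et al. (2026) study single-threshold rules that accept the last value, in structured models of correlation. These are expiring orders with $T$ equal to the horizon. The exchange step in Appendix G is the standard one for paths with Monge weights (Aggarwal et al., 1994).

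## B PROOF OF LEMMA 1

Suppose each member $\omega$ uses a single rule $F^\omega$ in slots $t+1,\dots,t'$. By Eq. (2), for $t<i\le t'$,
$$y_i^\omega=\max\Bigl\{y_t^\omega,\ F^\omega\bigl(\max_{t<j\le i}p_j\bigr)\Bigr\}.$$
In these slots the average therefore follows the nondecreasing rule $\bar F(p)=\mathbb E[\max\{y_t^\omega,F^\omega(p)\}]$, which is determined by the first $t$ rates. □

## C PROOFS FOR SECTION 3

### C.1 Proof of Theorem 1

Let $\Gamma$ be the operator defined by the right-hand side of Eq. (3). Its weights $(p_{i+1}-p_i)/p$ are nonnegative and sum to at most $1-1/\theta$. Hence $\Gamma$ preserves order and is a contraction on bounded functions in the supremum norm. It has a unique bounded fixed point $\Phi_n$, and constant sequences show that $\Phi_n\ge1$.

Multiplying a sequence that ends at $p$ by $p'/p\ge1$ leaves its weights unchanged. So $\Gamma$ maps nondecreasing functions to nondecreasing functions, and $\Phi_n=\lim_j\Gamma^j0$ is nondecreasing.

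Let $n=N^+$. A fixed rule trades only in slot 1 and at new maxima. Replacing each $p_i$ by $q_i$, and repeating the last rate up to length $n$, changes neither the yen obtained nor the maximum. It thus suffices to consider nondecreasing inputs of length $n$. On such an input, summation by parts shows that the rule $F$ earns
$$p_nF(p_n)-\sum_{i<n}F(p_i)(p_{i+1}-p_i).$$
Therefore $F$ is $\alpha$-competitive if and only if $G=\alpha F$ satisfies $G\ge\Gamma G$.

In that case $G\ge\Gamma^jG\to\Phi_n$, so $\alpha\ge G(\theta)\ge\Phi_n(\theta)$. Conversely, $F=\Phi_n/\Phi_n(\theta)$ is a threshold rule and meets the condition with $\alpha=\Phi_n(\theta)$. □

### C.2 Proof of Corollary 1

Let $\lambda>1$, $j\le n-1$, and $\lambda^j\le\theta$. Using the sequence $1,\lambda,\dots,\lambda^j$, padded by repetitions, in Eq. (3) gives
$$\Phi_n(\lambda^j)\ge1+\lambda^{-j}\sum_{i=0}^{j-1}\Phi_n(\lambda^i)(\lambda^{i+1}-\lambda^i).$$
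The numbers $a_j=1+j(1-1/\lambda)$ satisfy this recursion with equality. Hence $\Phi_n(\lambda^j)\ge a_j$, and strictness at $j=1$ implies strictness for all larger $j$.

Take $\lambda=\theta^{1/(n-1)}$, so that $a_{n-1}=\alpha^*_{\mathrm L}(n)$. If $n\ge3$, the same bound with base $\sqrt\lambda$ and $j=2$ gives $\Phi_n(\lambda)\ge1+2(1-\lambda^{-1/2})>a_1$. Thus $\Phi_n(\theta)>\alpha^*_{\mathrm L}(n)$.

For $n=2$, we have $\Phi_2(w)\ge2-1/w$ and the identity
$$(2-1/w)(p-w)=(p-1)+(1-1/w)(p-2w).$$
The identity shows that $2-1/p$ solves Eq. (3) for $p\le2$. For $\theta>2$, any $w\in(1,\theta/2)$ gives $\Phi_2(\theta)>2-1/\theta$.

Finally, let $\Psi(p)$ equal $2-1/p$ on $[1,2]$ and $3-2\sqrt{2/p}+1/p$ on $[2,8]$. This function is continuously differentiable, increasing, and concave, so $w\mapsto\Psi(w)(p-w)$ is concave on $[1,p]$. For $p\in[2,8]$, this map is stationary at $w=\sqrt{p/2}\in[1,2]$, where its value is $(2w-1)^2=p(\Psi(p)-1)$. Hence $\Psi$ solves Eq. (3). □

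## D PROOF OF THEOREM 2

Each outcome of BTA revises at most $r$ times. By induction, after $j$ revisions it satisfies $y_i\le(s+jKs+\ln q_i)/Z$, and its rule is at most $(s+jKs+\ell)/Z\le1$. So BTA belongs to $\mathcal A(K,r)$.

Call slot $i$ a *record* if $i=1$ or $p_i>q_{i-1}$. At each record $i>1$, every outcome converts at least $\ln(p_i/q_{i-1})/Z$. At the first record of each block, the expected conversion is at least $s/Z$. This is immediate for the first block. Any other block is in the drawn group with probability $1/K$, and then at least $Ks/Z$ is converted.

Let $z_i$ be $Z/q_i$ times the expected yen after slot $i$. At the first record of a block, $z_i\ge s$. At any other record, with $d=\ln(p_i/q_{i-1})$,
$$z_i\ge z_{i-1}e^{-d}+d\ge(1+\ln z_{i-1}-d)+d=g(z_{i-1}).$$
At slots that are not records, $z_i$ does not decrease. A block has at most $m$ records, so $z_i\ge g_{m-1}(s)$ for all $i$. □

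## E PROOF OF THEOREM 3

Put $\rho=Kr$. By Lemma 1, we may assume that the algorithm is a $\rho$-revision strategy. Multiply all amounts by $\alpha$. The budget is then $\alpha$, and on every input of length $N^+$ the yen obtained is at least the largest rate. The assumption $k\le m$ gives

$$\rho(k-1)+k\le N^+. \tag{7}$$

### E.1 The Sliding Pattern

Let $v_i=g_{i-1}(V)$ for $1\le i\le k$, and let $d_i=\ln v_{i-1}=v_i-1$ for $2\le i\le k$. These gaps are positive because $V>\alpha\ge1$. Define
$$D_1=0,\qquad D_i=d_2+\dots+d_i,\qquad D=D_k,\qquad \gamma_i=e^{D_i-D},\qquad \kappa=\frac{1-\alpha/V}{v_k}.$$
We have $\gamma_{i-1}v_{i-1}=\gamma_i$, so $\gamma_id_i=\gamma_iv_i-\gamma_{i-1}v_{i-1}$. Telescoping, and using $\gamma_2\le\gamma_k=1$ and $v_i\le V$, we obtain

$$\sum_{i=2}^k\gamma_id_i\le v_k,\qquad \gamma_1\le\frac1V,\qquad D\le(k-1)\ln V. \tag{8}$$

**Lemma 3.** *(Sliding Pattern) Let $G$ be nondecreasing on $[u,u']$. Suppose that for every $w\in[u,u'-D)$,*

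$$\alpha\gamma_1+\sum_{i=2}^k\gamma_i\bigl[G(w+D_i)-G(w+D_{i-1})\bigr]\ge1. \tag{9}$$

*Then $G(u')-G(u)\ge\kappa(u'-u-D)$.*

*Proof.* We may assume $u'-u>D$. For each $i$,
$$\int_u^{u'-D}\bigl[G(w+D_i)-G(w+D_{i-1})\bigr]dw=\int_{D_{i-1}}^{D_i}\bigl[G(u'-D+z)-G(u+z)\bigr]dz,$$
and the right-hand side is at most $d_i[G(u')-G(u)]$. Integrating Eq. (9) and using Eq. (8) gives $(1-\alpha/V)(u'-u-D)\le v_k[G(u')-G(u)]$. □

### E.2 The Adversary

We build a history in rounds $j=0,1,\dots$, describing rates by their logarithms. At the start of round $j$, we maintain the following properties for some $u_j\in[0,\ell]$.

(a) The history has at most $j(k-1)$ slots, and its log-rates are at most $u_j$.

(b) The algorithm has selected its rule $F$ for the next slot and has made exactly $j\le\rho$ revisions.

(c) It has converted an amount $Y_j\ge\kappa[u_j-j(D+1)]$.

Round 0 starts with the empty history and $u_0=0$.

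In round $j$, let $G(w)=\max\{Y_j,F(e^w)\}\le\alpha$. Consider nondecreasing lists of between 1 and $k-1$ log-rates in $[u_j,\ell]$. Call such a list a *trigger* if, when it is appended to the history, the algorithm's next revision occurs right after its last entry. Let $u'$ be the infimum of the last entries of all triggers, and let $u'=\ell$ if there is no trigger.

Fix $w\in[u_j,u'-D)$ and append the pattern $w+D_1,\dots,w+D_k$ to the history. By Eq. (7), the result has at most $N^+$ slots. Complete it to length $N^+$ with rates equal to 1.

All entries of the pattern are below $u'$, so no proper prefix of it is a trigger. Hence $F$ is in force in all $k$ slots of the pattern. For $i\ge2$, the $i$-th of these slots converts $G(w+D_i)-G(w+D_{i-1})$ at rate $e^{w+D_i}$. All other conversions on this input total at most $\alpha$ and take place at rates of at most $e^w$. The yen obtained must be at least $e^{w+D}$, and dividing by this number gives Eq. (9).

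Lemma 3 and property (c) now yield

$$G(u')\ge Y_j+\kappa(u'-u_j-D)\ge\kappa\bigl[u'+1-(j+1)(D+1)\bigr]. \tag{10}$$

If a trigger exists, append one whose last entry $u_{j+1}$ lies in $[u',u'+1]$. Then $Y_{j+1}=G(u_{j+1})\ge G(u')$, and Eq. (10) gives (c). The new history has at most $(j+1)(k-1)$ slots, which gives (a). By Eq. (7), this is fewer than $N^+$ slots, so the new revision occurs within a valid input. Hence $j+1\le\rho$, which gives (b).

Consequently, some round $j\le\rho$ has no trigger. In that round $u'=\ell$, so
$$\alpha\ge G(\ell)\ge\kappa\bigl[\ell-(\rho+1)(D+1)\bigr].$$
Together with Eq. (8) and $v_k=g_{k-1}(V)$, this proves Eq. (4). □

## F PROOFS FOR SECTION 4.3

We first collect three facts. Since $g(x)/x$ is nonincreasing on $[1,\infty)$, induction gives

$$1\le\frac{g_j(x)}{g_j(x')}\le\frac{g(x)}{g(x')}\qquad(x\ge x'\ge1,\ j\ge1). \tag{11}$$

Let $n^*=\log^*\theta$, with $\theta$ large. We have $\ln^{(j)}\theta>e$ for $j\le n^*-2$, and $g(z+2)\le\ln z+2$ for $z\ge2$. Induction gives

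$$\ln^{(j)}\theta\le g_{j-1}(\ell)\le\ln^{(j)}\theta+2\qquad(1\le j\le n^*-1). \tag{12}$$

In particular, $g_{n^*-2}(\ell)\le e+2$. The iterates $g_j(e+2)$ decrease to 1, the only fixed point of $g$. Therefore

$$g_{m_0-1}(\ell)\to1\quad\text{as }\theta\to\infty,\qquad\text{where }m_0=n^*+\lceil\sqrt{n^*}\rceil. \tag{13}$$

### F.1 Proof of Theorem 4

For the upper bound, apply Theorem 2 with $s=\ell/\ln\ell$. The numerator is $(1+o(1))\ell$. Since $g(s)/g(\ell)\to1$, Eq. (11) gives $g_{m-1}(s)=(1-o(1))g_{m-1}(\ell)$ uniformly in $m\ge2$.

For the lower bound, consider an $\alpha$-competitive algorithm in $\mathcal A(K,r)$. If $\alpha>\ell$, there is nothing to prove. Otherwise, apply Theorem 3 with $V=\ell\ln\ell$ and $k=\min\{m,m_0\}$. Then $\alpha/V\to0$, and the numerator in Eq. (4) is $(1-o(1))\ell$. By Eq. (11), $g_{k-1}(V)\le(1+o(1))g_{k-1}(\ell)$. If $k<m$, Eq. (13) and $g_{m-1}(\ell)\ge1$ give $g_{k-1}(\ell)\le(1+o(1))g_{m-1}(\ell)$. None of these error terms depends on the window.

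The statement for fixed $N^+$ follows from Eq. (12). □

### F.2 Proof of Corollary 2

The ratio $\alpha^*_{\mathrm L}(n)$ is nondecreasing in $n$. It equals $(1-o(1))n$ uniformly for $n\le m_0$, because $\theta^{-1/m_0}\to0$. Taking $n=m_0$ and using Theorem 4 and Eq. (13) gives the lower bound.

For the upper bound, let $n_1=n^*-\lceil\sqrt{n^*}\rceil$. If $n\ge n_1$, then $\Phi_n(\theta)\le(1+o(1))\ell$ and $\alpha^*_{\mathrm L}(n)\ge(1-o(1))n^*$. If $2\le n<n_1$, then $\ln^{(n)}\theta$ exceeds a tower of exponentials of height $\lceil\sqrt{n^*}\rceil$, which exceeds $n^*$. Theorem 4 and Eq. (12) then give $\Phi_n(\theta)\le(1+o(1))\ell/n^*$. □

### F.3 Proof of Corollary 3

Let $n=\lfloor N/C\rfloor$. Given $p_1\le\dots\le p_n$, present $C$ buyers of each value in this order, and repeat the last value up to $N$ buyers. A static price sells all units to the first batch that accepts it. The expected welfare and the optimum are thus $C$ times their OTP counterparts, and the proof of Theorem 1 gives the lower bound. This bound tends to infinity by Theorem 4.

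For the upper bound, cut the buyers into $\lceil N/C\rceil$ consecutive groups of at most $C$, and draw one group uniformly. Post a price above $\theta$ until that group starts, and the price 1 afterwards. Every buyer is served with probability at least $1/\lceil N/C\rceil$. □

## G PROOF OF LEMMA 2

For $k\ge1$, we have $-f_k'(q)=(q/\theta)^{1/k}/q\in(0,1)$. Hence $0<h'\le1$ and $0\le c\le1$.

By downward induction in Eq. (5), each $B_t$ is bounded and continuous on $(1,\theta]$ and vanishes at $\theta$. It is also nonincreasing. For $t<N^-$, this holds because raising $q$ lowers $c(q,p)$ and shrinks the range of $p$. So the limit at $q=1$ exists. It remains to show that $\Delta_t$ is nonincreasing on $(1,\theta]$.

**Case 1: $t>N^-$.** Here $\Delta_t=f_k-f_{k-1}$ for some $k\ge1$. The claim holds because $-f_k'(q)$ is nondecreasing in $k\ge0$.

**Case 2: $t=N^-$.** Substituting $p=\lambda q$ in Eq. (5) gives
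$$\Delta_t(q)=\max_{1\le\lambda\le\theta/q}\ \frac{\lambda q}{\lambda q-1}\Bigl[1-\frac1\lambda-M\Bigl(\frac q\theta\Bigr)^{1/M}\bigl(\lambda^{1/M}-1\bigr)\Bigr],$$
where the last term is absent if $M=0$. The value at $\lambda=1$ is zero, so we may replace the bracket by its positive part. For fixed $\lambda$, both factors are then nonnegative and nonincreasing in $q$. The range of $\lambda$ also shrinks as $q$ grows, which proves the claim.

**Case 3: $t<N^-$.** Assume inductively that $\Delta_{t+1}$ is nonincreasing, and let $1<q<q'$. Let $p$ attain the maximum for $B_t(q)$, and let $p'$ attain the maximum for $B_{t-1}(q')$. We must show that
$$E:=B_{t-1}(q)+B_t(q')-B_{t-1}(q')-B_t(q)\ge0.$$
If $p\le p'$, use $p$ as a candidate for $B_{t-1}(q)$ and $p'$ as a candidate for $B_t(q')$. This gives $E\ge\Delta_{t+1}(p)-\Delta_{t+1}(p')\ge0$.

If $p>p'$, use $p'$ for $B_{t-1}(q)$ and $p$ for $B_t(q')$. This gives
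$$E\ge\bigl(h(q')-h(q)\bigr)\Bigl(\frac1{p'-1}-\frac1{p-1}\Bigr)\ge0.\qquad\square$$

## H PROOF OF THEOREM 5

Let $\bar q_0=q^*$ and $\bar q_t=\max\{q^*,q_t\}$. Let $R_t$ and $S_t$ be $A$ times the expected yen and the expected remaining dollars after slot $t$, respectively.

The dollar remains after slot $t\ge1$ exactly when $\tau>q_t$ and $T>t$. Hence
$$S_t=\sum_{j>t}\Delta_j(\bar q_t)=B_t(\bar q_t)\quad(t\ge1),\qquad S_0=A\ge B_0(\bar q_0).$$

**Up to the earliest horizon.** We claim that $R_t+S_t\ge h(\bar q_t)$ for $t\le N^-$. Equality holds at $t=0$. In slot $t$, the left-hand side grows by $(p_t-1)(S_{t-1}-S_t)\ge0$, which suffices if $\bar q_t=\bar q_{t-1}$. Otherwise, $p_t=\bar q_t>\bar q_{t-1}$, and Eq. (5) gives
$$S_{t-1}-S_t\ge B_{t-1}(\bar q_{t-1})-B_t(p_t)\ge c(\bar q_{t-1},p_t).$$
For $\bar q_{t-1}=1$, this follows by taking the limit. The left-hand side of the claim therefore grows by at least $h(\bar q_t)-h(\bar q_{t-1})$.

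At $t=N^-$, we have $S_t=f_M(\bar q_t)$, so the claim gives $R_t\ge\bar q_t$.

**After the earliest horizon.** For $k\ge1$ and $q\le p\le\theta$,

$$f_k(q)-f_{k-1}(p)\ge1-q/p. \tag{14}$$

For $k=1$, this is $p\le\theta$. For $k\ge2$, it is the AM–GM inequality $(k-1)(p/\theta)^{1/(k-1)}+q/p\ge k(q/\theta)^{1/k}$.

Whenever $\bar q_t>\bar q_{t-1}$, Eq. (14) gives $R_t-R_{t-1}=p_t(S_{t-1}-S_t)\ge\bar q_t-\bar q_{t-1}$. In the other slots, $R_t$ does not decrease. Therefore $R_t\ge\bar q_t\ge q_t$ at every possible horizon. □

## I PROOF OF THEOREM 6

By averaging, it suffices to consider a deterministic $\alpha$-competitive algorithm. Multiply all amounts by $\alpha$. Let $R_t$ be its yen and $S_t$ its remaining dollars after slot $t$. Put $W_t=R_t+S_t$ and $a=N^-$.

We use summation by parts in the following form. If $\varepsilon_0,\dots,\varepsilon_n\ge0$ and $w_1\ge\dots\ge w_n>0$, then

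$$\sum_{j=1}^n(\varepsilon_j-\varepsilon_{j-1})w_j\ge\varepsilon_nw_n-\varepsilon_0w_1. \tag{15}$$

**Step 1: The state at the earliest horizon.** If the first $a$ rates have maximum $q$, we claim that

$$R_a+\pi S_a\ge q+\pi f_M(q)\qquad\text{for all }\pi\in[1,q]. \tag{16}$$

The input may end in slot $a$, so $R_a\ge q$. This settles the case $M=0$.

For $M\ge1$, let $z_j=q(\theta/q)^{j/M}$ for $0\le j\le M$, and continue with the rates $z_1,\dots,z_M$. The input may end after any of them, so $\varepsilon_j:=R_{a+j}-z_j\ge0$. By Eq. (15) and $z_1\ge\pi$,
$$S_a\ge\sum_{j=1}^M\frac{R_{a+j}-R_{a+j-1}}{z_j}=f_M(q)+\sum_{j=1}^M\frac{\varepsilon_j-\varepsilon_{j-1}}{z_j}\ge f_M(q)-\frac{R_a-q}{\pi}.$$
This is Eq. (16).

**Step 2: Earlier slots.** Rates equal to 1 leave $W_t$ unchanged. Padding with such rates up to slot $a$ and using Eq. (16) with $\pi=1$ gives $W_t\ge h(q_t)$ for $1\le t\le a$. The constant input 1 gives $\alpha\ge h(1)$.

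**Step 3: The budget.** Suppose that $\alpha<A=h(q^*)$. The algorithm remains competitive if $\alpha$ is enlarged, so we may assume that $\alpha=h(p_0)$ with $1<p_0<q^*$. By Eq. (6), $B_0(p_0)>\alpha$.

Unrolling Eq. (5) yields $p_0\le p_1\le\dots\le p_a$ with
$$B_0(p_0)=\sum_{t=1}^ac(p_{t-1},p_t)+f_M(p_a).$$
Present the rates $p_1,\dots,p_a$, and now put $\varepsilon_t=W_t-h(p_t)$. Then $\varepsilon_0=0$, and $\varepsilon_t\ge0$ by Step 2. Slot $t$ converts $(W_t-W_{t-1})/(p_t-1)$, so Eq. (15) gives
$$\alpha-S_a\ge\sum_{t=1}^ac(p_{t-1},p_t)+\frac{\varepsilon_a}{p_a-1}.$$
Eq. (16) with $\pi=q=p_a$ gives $S_a\ge f_M(p_a)-\varepsilon_a/(p_a-1)$. Adding the two inequalities yields $\alpha\ge B_0(p_0)$, a contradiction. □

## J PROOF OF THEOREM 7

The outcome $(\tau,T)$ of ELA follows the rule $\mathbf 1\{p\ge\tau\}$ before slot $T$, and the constant rule 1 from slot $T$ on. It revises only just before slot $T$, and it does not revise at all if $T=1$.

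Since $Kr\ge N^+-1$, we can divide $\{2,\dots,N^+\}$ into $K$ groups, possibly empty, of at most $r$ slots. Add slot 1 to the first group. By Lemma 1, the average of ELA conditioned on $T$ lying in a given group is an $r$-revision strategy.

Draw each of these strategies with the probability that $T$ lies in its group, omitting groups of probability zero. The resulting algorithm belongs to $\mathcal A(K,r)$ and has the same expected yen as ELA on every input. Theorems 5 and 6 complete the proof. □
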